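# The minimax cost of spatial dependence in density estimation on a compact Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations of a stationary random field on $\mathbb Z^N$ with values in a compact $d$-dimensional Riemannian manifold, $d\ge2$. The field is strongly mixing with polynomial exponent $\theta$ and has bounded pair densities. Its marginal density is bounded and lies in a ball $\|\Delta f\|_2\le L$. If $\theta>Nd/2$ and $d(1-N/\theta)<4$, we prove that the minimax integrated risk exceeds its value for independent data by an amount of exact order $n^{-1+dN/(\theta(d+4))}$. This covers $d=2,3,4$ under the usual condition $\theta>2N$. For $3\le d\le5$ and $N<\theta<Nd/2$, a nonlinear estimator does polynomially better, so the first restriction cannot be dropped. When $\theta>2N$, the dependence term is of larger order than the curvature term exactly when $d=2$, or $d=3$ and $\theta<3N$.

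**Keywords:** Minimax lower bound, Riemannian manifolds, Random fields, Mixing condition, Second-order risk.

## 1. Introduction

Densities on a known compact manifold were estimated by Hendriks (1990) with eigenfunctions and by Pelletier (2005) with kernels. Following Tran (1990), Nefzi et al. (2025) carried Pelletier's estimator over to random fields. For $\theta>2N$ and bounded pair densities, they recover the variance of the independent case up to a remainder $o(1/(nh^d))$. Their rate $n^{-4/(d+4)}$ is already optimal for independent data. Any effect of the dependence therefore lies in the remainder, together with that of the curvature.

Castellana and Leadbetter (1986) and Rio (2017) give upper bounds for the covariance terms of kernel estimators. Hall and Hart (1990) compute them for linear processes. Sharp first-order minimax constants go back to Pinsker (1980) and Efromovich and Pinsker (1982), and to Kim and Koo (2005) on manifolds. Allard (2025) finds a second-order term for white noise on Euclidean domains. We know of no earlier minimax lower bound for the second-order effect of mixing.

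This paper gives such a bound and shows when it is attained. The fields we construct consist of independent points and rare tight clusters. One might expect to discard the clusters at almost no cost. However, their locations can carry an amplified copy of the signal while the other points carry a weakened one. The loss then persists even for a statistician who is told which points are clustered.

Several ingredients are borrowed. Tilting a model so that an empirical mean becomes efficient is a classical idea of semiparametric theory. The use of the van Trees inequality for Pinsker-type bounds follows Gill and Levit (1995) and Belitser and Levit (1995). The dyadic decomposition in Lemma 4.1 is the standard one for Riesz means (Sogge, 1987).

Section 2 fixes the notation and assumptions, Section 3 states the results, and Section 4 proves them.

## 2. Technical background

### 2.1 Notations related to the manifold

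Let $(\mathcal M,g)$ be smooth, compact, connected and without boundary, of dimension $d\ge2$ and, after rescaling, of volume 1. Let $(e_k)_{k\ge0}$ be a real orthonormal basis with $-\Delta e_k=\lambda_ke_k$ and $0=\lambda_0<\lambda_1\le\cdots$. Put $\omega_k=\sqrt{\lambda_k}$. We use four standard facts, all uniform in $x$.

**(G1)** Weyl's law holds, and $\sum_{|\omega_k-\omega|\le1}e_k(x)^2\le C(1+\omega)^{d-1}$ (Hörmander, 1968).

**(G2)** If $\mu$ is an even Schwartz function with $\operatorname{supp}\hat\mu\subset[-T,T]$, then $\sum_k\mu(\omega_k)e_k(x)e_k(y)=0$ for $d_g(x,y)>T$. This is finite propagation speed.

**(G3)** Let $\rho$ be a Schwartz function with $\hat\rho=1$ near 0 and $\operatorname{supp}\hat\rho$ small. Then $\sum_k\rho(\omega-\omega_k)e_k(x)^2$ has an asymptotic expansion in $\omega^{d-1},\omega^{d-2},\dots$ as $\omega\to+\infty$, and decays rapidly as $\omega\to-\infty$ (Duistermaat and Guillemin, 1975).

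**(G4)** For $t\le1$ the heat kernel is at most $Ct^{-d/2}$, and at least $ct^{-d/2}$ within distance $2\sqrt t$ of the diagonal. On the diagonal it equals $(4\pi t)^{-d/2}(1+t\,\mathrm{Scal}(x)/6+O(t^2))$ (Chavel, 1984).

### 2.2 Minimax risk for stationary random fields

A strictly stationary field $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ with marginal density $f$ is observed on a rectangle $\mathcal I$. The sides of $\mathcal I$ tend to infinity with bounded ratios, and $n=\operatorname{Card}\mathcal I$. We write $a=\theta/N$. Set
$$R_n=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|_2^2,$$
where the infimum is over all estimators and the supremum is over all fields satisfying A1–A3 below. Let $R_n^0$ be the same quantity for i.i.d. fields satisfying A1.

Put $t_k=h^2\lambda_k$ and $w_k=(1-t_k)_+$. Except in Proposition 3.1, $h$ denotes the minimizer in Pinsker's bound
$$\Pi_n=\min_{h>0}\Big\{\frac1n\sum_{k\ge1}w_k^2+L^2h^4\Big\}.$$
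Differentiation gives
$$\sum_{k\ge1}t_kw_k=nL^2h^4,\qquad \Pi_n=\frac1n\sum_{k\ge1}w_k. \tag{2.1}$$
By Weyl's law, $h\asymp n^{-1/(d+4)}$ and $\Pi_n\asymp h^4\asymp 1/(nh^d)$.

### 2.3 Assumptions

Fix $B>1$, positive constants $L,C_0,M$, and $\theta>N$.

**Assumption A1 (Density):** $f\le B$ and $\|\Delta f\|_2\le L$.

**Assumption A2 (Mixing):** For disjoint finite sets of sites $E,E'$,
$$\alpha(E,E')\le C_0\min(\operatorname{Card}E,\operatorname{Card}E')\operatorname{dist}(E,E')^{-\theta},$$
where $\alpha(E,E')$ is the strong mixing coefficient between $X_E$ and $X_{E'}$.

**Assumption A3 (Pairs):** For $\mathbf i\ne\mathbf j$, the density $f_{\mathbf i,\mathbf j}$ of $(X_{\mathbf i},X_{\mathbf j})$ exists and $|f_{\mathbf i,\mathbf j}-f\otimes f|\le M$.

**Some comments on these assumptions**

1. A2 is the mixing condition of Nefzi et al. (2025) with a power rate, for which their H2 amounts to $\theta>2N$. A3 is their H6.
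2. A1 is the integrated counterpart of their pointwise Hessian bound H5. It suits the integrated risk, since the leading bias of their estimator is a multiple of $\Delta f$. Our minimax statements concern A1, not the smaller ball defined by a pointwise bound.
3. The constants $c,C>0$ below depend only on the manifold and the fixed parameters. Inequalities hold for large $n$.

## 3. Results

We begin with the estimator $n^{-1}\sum_{\mathbf i}K_h(x,X_{\mathbf i})$ of Pelletier and Nefzi et al. Here $K_h(x,y)$ is $h^{-d}K(d_g(x,y)/h)$ divided by the volume density. The kernel $K\ge0$ is bounded, supported in $[0,1]$, and satisfies $\int_{\mathbb R^d}K(|u|)du=1$. Let $\mathrm{IV}$ be the integrated variance, and $\mathrm{IV}^0$ its value for independent data with the same marginal.

**Proposition 3.1.** *If $h\to0$ and $nh^{d/a}\to\infty$, then $\sup|\mathrm{IV}-\mathrm{IV}^0|\asymp h^{-d/a}/n$, the supremum being over A1–A3.*

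The main question is whether a better estimator can avoid this term.

**Proposition 3.2.** *For all $d\ge2$ and $\theta>N$,*
$$R_n^0\le\Pi_n(1+Ch^4\log n),\qquad R_n\le\Pi_n\big(1+Ch^{d-d/a}+Ch^4\log n\big).$$

**Theorem 3.1 (Lower bound).** *Let $d\ge2$, $\theta>N$, $0<\kappa<2$ and $\kappa\le d/a$. Put $\gamma=(ad-\kappa)/(a+1)$. For every $\varepsilon>0$,*
$$R_n^0\ge\Pi_n\big(1-Ch^{\min(d,4)-\varepsilon}\big),\qquad R_n\ge\Pi_n\big(1+ch^\gamma-Ch^{\min(d,4)-\varepsilon}\big).$$
*The second bound is already forced by finitely dependent fields, whose range grows with $n$.*

**Theorem 3.2 (Exact order).** *If $\theta>Nd/2$ and $d(1-N/\theta)<4$, then*
$$R_n-R_n^0\asymp\frac{h^{-d/a}}{n}\asymp n^{-1+\frac{dN}{\theta(d+4)}}.$$

The hypotheses hold for $d\le4$ whenever $\theta>2N$, and for $d=5$ when $5N/2<\theta<5N$. The first of them marks a real transition.

**Theorem 3.3.** *Let $3\le d\le5$ and $N<\theta<Nd/2$. Put $\beta=\min\{(d/a-2)/3,\ (a-1)/2\}>0$. For every $\varepsilon>0$,*
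$$\frac cn\,h^{-\frac{d+2}{a+1}+\varepsilon}\le R_n-R_n^0\le\frac Cn\,h^{-\frac da+\frac\beta a}\log n.$$

We do not determine the exact order of $R_n-R_n^0$ outside the range of Theorem 3.2. The bounds nevertheless suffice for a comparison with curvature. Put
$$\alpha_0=\frac{2(4\pi)^{-d/2}}{\Gamma(d/2+3)},\qquad h_0=\Big(\frac{d\alpha_0}{4L^2n}\Big)^{\frac1{d+4}},\qquad P_n=\Big(1+\frac4d\Big)L^2h_0^4,\qquad S=\int_{\mathcal M}\mathrm{Scal}.$$

**Corollary 3.1.** *Let $\theta>N$.*

1. *If $\theta(d-2)>Nd$, then $R_n=P_n\big(1+Sh_0^2/3+o(h_0^2)\big)$.*
2. *If $d\le4$ and $\theta(d-2)<Nd$, then $(R_n/P_n-1)/h_0^2\to+\infty$, whatever the curvature.*
3. *If $d=3$ and $\theta=3N$, then $R_n-R_n^0\asymp h_0^2P_n$.*

These cases exhaust the range $\theta>2N$. The coefficient $S/3$ simply reflects the classical heat expansion; the point is when it survives the dependence. For a planar field with values in a surface and $\theta=5$, the risk has order $n^{-2/3}$, dependence adds order $n^{-13/15}$, and curvature contributes only $O(1/n)$.

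## 4. Proofs

Put $W(x,y)=\sum_{k\ge0}w_k^2e_k(x)e_k(y)$. The first two lemmas give the upper bounds, and the third is the construction.

**Lemma 4.1.** *As $h\to0$, uniformly in $x$,*
$$W(x,x)=\alpha_0h^{-d}\Big(1+\frac{d+4}{12}\,\mathrm{Scal}(x)h^2+o(h^2)\Big). \tag{4.1}$$
*Moreover $W=\sum_{l=0}^{l_h}W_l$ with $2^{-l_h}\asymp h$, where $W_l=\sum_k\mu_l(\omega_k)e_k\otimes e_k$ and*
$$\sum_k|\mu_l(\omega_k)|e_k(x)^2\le C2^{-3l}h^{-d},\qquad \iint|W_l|\le C2^{l(d-5)/2}. \tag{4.2}$$

*Proof.* Let $\mu(\omega)=(1-h^2\omega^2)_+^2$. Take an even $\rho$ as in (G3) with $\operatorname{supp}\hat\rho\subset[-1,1]$, and put $\rho_T=T\rho(T\,\cdot)$.

Convolution with $\rho_T$ reproduces polynomials, so we may subtract from $\mu$ the polynomial with which it agrees near $\omega$. At $\omega-y$ the difference vanishes if $|y|<||\omega|-1/h|$, and is at most $Ch^2y^2(1+h|y|)^2$ otherwise. Hence, for $h\le T\le1$ and every $j$,
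$$|\mu-\rho_T*\mu|(\omega)\le C_j(h/T)^2\big(1+T\,||\omega|-1/h|\big)^{-j}. \tag{4.3}$$

Let $T_l=2^lh$, and let $l_h$ be the last index with $T_l\le1$. Take $\mu_0=\rho_{T_0}*\mu$, then $\mu_l=(\rho_{T_l}-\rho_{T_{l-1}})*\mu$ for $0<l<l_h$, and let $\mu_{l_h}$ be the remainder. Each $\mu_l$ obeys the bound in (4.3) with $T=T_l$. So (G1) gives the first part of (4.2), and also $\int W_l(x,y)^2dy\le C2^{-5l}h^{-d}$. By (G2), or by compactness when $l=l_h$, the support of $W_l(x,\cdot)$ has volume at most $CT_l^d$. The Cauchy–Schwarz inequality gives the second part.

For (4.1), let $F_x(\omega)$ be the integral over $(-\infty,\omega]$ of the sum in (G3). Then
$$F_x(\omega)=A_0\omega^d+A_1\omega^{d-1}+A_2\omega^{d-2}+A_*\log\omega+o(\omega^{d-2}),$$
where the logarithm is needed only for $d=2$. For $\psi(y)=(1-y^2)_+^2$, (4.3) with $T=1$ and (G1) give
$$\sum_k\psi(h\omega_k)e_k(x)^2=-\int\psi'(y)F_x(y/h)\,dy+O(h^{3-d}).$$
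The same holds for the smooth function $\psi(y)=e^{-y^2}$. In that case (G4) forces
$$A_1=A_*=0,\qquad A_0=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)},\qquad A_2=\frac{(4\pi)^{-d/2}\,\mathrm{Scal}(x)}{6\,\Gamma(d/2)}.$$
Inserting these values for the first $\psi$ gives (4.1). ∎

For bounded random vectors in a Hilbert space, write $\operatorname{Cov}(\xi,\zeta)=\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle$. Dehling and Philipp (1982) prove that, with an absolute constant,
$$|\operatorname{Cov}(\xi,\zeta)|\le C\,\alpha(\sigma(\xi),\sigma(\zeta))\,\|\xi\|_\infty\|\zeta\|_\infty. \tag{4.4}$$

**Lemma 4.2.** *Let $U(x,y)=\langle\xi(x),\zeta(y)\rangle$ with $\|\xi\|_\infty\|\zeta\|_\infty\le A_2$ and $\iint|U|\le A_1$. Under A2 and A3,*
$$\sum_{\mathbf j\ne\mathbf i}\Big|\iint U\,(f_{\mathbf i,\mathbf j}-f\otimes f)\Big|\le C\min\big(A_2,\ A_1^{1-1/a}A_2^{1/a}\big).$$

*Proof.* By A3 and (4.4), each term is at most $C\min(A_1,A_2\|\mathbf i-\mathbf j\|^{-\theta})$. Sum over $\mathbb Z^N$, using $\theta>N$. ∎

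**The clustered field.** Let $h$ be small and $0<\kappa\le d/a$. For a small constant $c_0$, put
$$s=h^{-\kappa},\qquad r=\big\lceil h^{-(d+\kappa)/(\theta+N)}\big\rceil,\qquad m=r^N,\qquad p=c_0mh^d/s^2,\qquad \pi=1-(1-ps/m)^m.$$
Here $s$ is the mean size of a cluster and $m$ the number of sites over which it is spread. With $\gamma=(ad-\kappa)/(a+1)>0$, we have
$$s\le m,\qquad ps^2\asymp h^\gamma,\qquad ps/2\le\pi\le ps\le Cc_0r^{-\theta}. \tag{4.5}$$

Let $H=e^{h^2\Delta}$, with kernel $H(x,y)$. Given a continuous $u$ with $\int u=0$, and $A\in[0,s]$, such that $\|u\|_\infty\le1/8$ and $A\|u\|_\infty\le1/2$, define the densities
$$q=1+Au,\qquad f^\circ=1+\frac{u-\pi AHu}{1-\pi}.$$
Note that $\|f^\circ-1\|_\infty\le2\|u\|_\infty$. Take the following independent variables:

- $\xi_{\mathbf j}\sim\mathrm{Bernoulli}(p)$ and centres $V_{\mathbf j}\sim q$, for $\mathbf j\in\mathbb Z^N$;
- $\zeta_{\mathbf j,\mathbf i}\sim\mathrm{Bernoulli}(s/m)$, for $\mathbf i\in\mathbf j+\{0,\dots,r-1\}^N$;
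- $Y_{\mathbf i}\sim f^\circ$, for $\mathbf i\in\mathbb Z^N$.

Call $\mathbf j$ a *parent* of $\mathbf i$ if $\xi_{\mathbf j}\zeta_{\mathbf j,\mathbf i}=1$. If $\mathbf i$ has no parent, set $X_{\mathbf i}=Y_{\mathbf i}$. Otherwise draw $X_{\mathbf i}$ from $H(V_{\mathbf j},\cdot)$, where $\mathbf j$ is its lexicographically first parent. These draws are conditionally independent.

**Lemma 4.3.** *For $c_0$ and $h$ small, uniformly in $u$ and $A$, this field is stationary and finitely dependent, has marginal density $f=1+u$, and satisfies A2 and A3.*

*Proof.* The construction is translation invariant. A site has a parent with probability $\pi$, so the marginal density is $(1-\pi)f^\circ+\pi Hq=1+u$.

If $\operatorname{dist}(E,E')>\sqrt Nr$, then $X_E$ and $X_{E'}$ are independent. For any disjoint $E,E'$, the vector $Y_E$ is independent of $X_{E'}$, and $\mathbb P(X_E\ne Y_E)\le\pi\operatorname{Card}E$. Thus $\alpha(E,E')\le2\pi\operatorname{Card}E$, and likewise with $E'$. Now (4.5) gives A2.

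Condition on the $\xi$'s and $\zeta$'s. Two sites use the same parent with probability at most $mp(s/m)^2=c_0h^d$, and their joint density is then at most $Ch^{-d}$. Otherwise their density is a product of factors $f^\circ$ or $Hq$, and it is $f^\circ\otimes f^\circ$ outside an event of probability at most $2\pi$. Since $f-f^\circ=O(\pi)$, we get $|f_{\mathbf i,\mathbf j}-f\otimes f|\le C(c_0+\pi)\le M$. ∎

**Proof of Proposition 3.1:** Put $U(y,y')=\int K_h(x,y)K_h(x,y')dx$. Then
$$\mathrm{IV}-\mathrm{IV}^0=n^{-2}\sum_{\mathbf i\ne\mathbf j}\iint U\,(f_{\mathbf i,\mathbf j}-f\otimes f).$$
Lemma 4.2 with $A_1=1$ and $A_2=Ch^{-d}$ gives the upper bound.

For the lower bound, take the clustered field with $u=0$ and $\kappa=d/a$. Then $f_{\mathbf i,\mathbf j}-1=\sigma_{\mathbf i,\mathbf j}(H^2-1)$, where $H^2$ is the kernel of $e^{2h^2\Delta}$ and $\sigma_{\mathbf i,\mathbf j}$ is the probability that both sites use the same parent. If $\|\mathbf i-\mathbf j\|_\infty\le r/2$, then
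$$\sigma_{\mathbf i,\mathbf j}\ge cmp(s/m)^2(1-p)^{2m}\ge ch^d.$$
There are at least $cnm$ such pairs in $\mathcal I$. By (G4), $HK_h(x,\cdot)\ge ch^{-d}$ on the ball $B(x,h)$, so
$$\iint U(H^2-1)=\int\|HK_h(x,\cdot)\|_2^2\,dx-1\ge ch^{-d}.$$
Hence $\mathrm{IV}-\mathrm{IV}^0\ge cm/n\asymp h^{-d/a}/n$. ∎

**Proof of Proposition 3.2:** Let $D\asymp h^{-d}$ be the number of $k\ge1$ with $t_k<1$. For $1\le k\le D$ put
$$\tilde w_k=w_k+\frac{h^2\lambda_1^2}{2\lambda_k}\le1,\qquad \Phi(x)=(\tilde w_ke_k(x))_{1\le k\le D}.$$
Estimate the coefficients of $u=f-1$ of index $1,\dots,D$ by $n^{-1}\sum_{\mathbf i}\Phi(X_{\mathbf i})$, and the others by 0. By (G1),
$$\sum_{k=1}^D\frac{e_k(x)^2}{\lambda_k}\le Ch^{2-d}\log n,\qquad\text{so}\qquad \sum_{k=1}^D(\tilde w_k^2-w_k^2)e_k(x)^2\le Ch^{4-d}\log n. \tag{4.6}$$

Let $u'$ be the projection of $u$ on $e_1,\dots,e_D$, so that $\|u-u'\|_2\le Lh^2$. Since $(1-\tilde w_k)^2\le h^4(\lambda_k^2-\frac34\lambda_1^2)$, the squared bias is at most $L^2h^4-ch^4\|u'\|_2^2$. By (4.1), (4.6) and $\int u=0$,
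$$\frac1n\mathbb E\|\Phi(X_{\mathbf i})\|^2\le\frac1n\sum_{k\ge1}w_k^2+Ch^6\|u\|_2+Ch^8\log n.$$
Adding these and maximizing over $\|u'\|_2$ gives
$$\text{squared bias}+\frac1n\mathbb E\|\Phi(X_{\mathbf i})\|^2\le\Pi_n+Ch^8\log n. \tag{4.7}$$
This proves the bound on $R_n^0$.

For the covariances, apply Lemma 4.2 to each $W_l$ and to the kernel with multiplier $\tilde w_k^2-w_k^2$. By (4.2) and (4.6), they add at most
$$\frac Cn\Big(h^{-d/a}\sum_{l\le l_h}2^{-l\nu}+h^{4-d}\log n\Big),\qquad \nu=\frac{5-d}2+\frac{d+1}{2a}.$$
If $\nu>0$, the sum over $l$ is bounded. If $\nu\le0$, then $d\ge6$ and $1/a\le(d-5)/(d+1)$. In that case the first term is at most $C\Pi_nh^{d-d/a+\nu}\log n$, and $d-d/a+\nu\ge6d/(d+1)>4$. ∎

**Proof of Theorem 3.1:**

*Step 1: the prior.* Shrinking Pinsker's Gaussian prior into the ellipsoid would lose a relative amount of order at least $h^{d/2}$, which is too much. We project it onto the boundary instead.

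Let $z$ be standard Gaussian in $\mathbb R^D$. Put
$$\tau_k^2=\frac{w_k}{t_k},\qquad b_k=t_kw_k,\qquad \Lambda(z)^2=\frac{\sum b_kz_k^2}{\sum b_k}.$$
Note that $\sum b_k\asymp D$. For a small $\epsilon>0$, define
$$F(z)=n^{-\epsilon}\max\Big\{\sqrt D\,|\Lambda^2-1|,\ \max_k|z_k|,\ h^{-2}\Big\|n^{-1/2}\sum\tau_kz_ke_k\Big\|_\infty\Big\}.$$
By (4.6), the Gaussian function in the last entry has pointwise variance at most $Ch^4\log n$. Gaussian and chi-square tail bounds, with a net of polynomial size in $\mathcal M$, show that $\mathbb P(F\ge1)$ decays faster than any power of $n$.

Set $\chi=\min(1,(2-F)_+)$ and
$$\vartheta_k(z)=\chi(z)\,\frac{\tau_kz_k}{\Lambda(z)},\qquad u_z=n^{-1/2}\sum_{k=1}^D\vartheta_k(z)e_k.$$
The map $\vartheta$ is odd and compactly supported, and its Lipschitz constant is polynomial in $n$. We have $\|u_z\|_\infty\le Cn^\epsilon h^2$, and $\|\Delta u_z\|_2=\chi L$ by (2.1). So $1+u_z$ satisfies A1 for every $z$.

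On $\{F<1\}$,
$$\partial_k\vartheta_j=\frac{\tau_j}\Lambda\Big(\mathbf 1_{j=k}-\frac{b_kz_jz_k}{\Lambda^2\sum b_i}\Big).$$
Since $\mathbb E(\Lambda^2-1)=0$ and $\mathbb E(\Lambda^2-1)^2=O(1/D)$, the expectations of $\Lambda^{-1}$ and $\Lambda^{-2}$ over this set are $1+O(1/D)$. Also $\sum\tau_j^2\le CD\log n$ by (4.6). With $\delta=n^{5\epsilon}/D$, it follows that
$$\mathbb E\,\partial_k\vartheta_k=\tau_k(1+O(\delta))+O(n^{-10}),\qquad \mathbb E\|\partial_k\vartheta\|^2\le\tau_k^2(1+C\delta)+C\delta. \tag{4.8}$$

*Step 2: the information.* Given $z$, use the clustered field with $u=u_z$ and $A=s/50$. Because $\kappa<2$, we have $A\|u_z\|_\infty\to0$ for $\epsilon$ small, so Lemma 4.3 applies.

Reveal to the statistician the $\xi$'s and $\zeta$'s whose cubes meet $\mathcal I$, the corresponding centres $V_{\mathbf j}$ with $\xi_{\mathbf j}=1$, and the $Y_{\mathbf i}$ at the parentless sites of $\mathcal I$. The observed field can be generated from these data without knowing $z$. The law of the $\xi$'s and $\zeta$'s does not involve $z$.

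Since $m=o(n)$, at most $2pn$ centres are revealed on average. The Fisher information about $z_k$ therefore satisfies
$$I_k(z)\le n(1-\pi)\int\frac{(\partial_kf^\circ)^2}{f^\circ}+2pn\int\frac{(\partial_kq)^2}{q}.$$
As $q\ge1/2$, the second term is at most $4pA^2\|\partial_k\vartheta\|^2$.

For the first term, $f^\circ-1$ is odd in $z$ and $\partial_kf^\circ$ is even. Averaging over $\pm z$ replaces $1/f^\circ$ by
$$\frac1{1-(f^\circ-1)^2}\le1+Cn^{2\epsilon}h^4.$$
On the span of $e_1,\dots,e_D$, the eigenvalues of $H$ lie in $[1/e,1]$, so $I-\pi AH$ has norm at most $1-\pi A/e$. Consequently
$$\mathbb EI_k\le\Big\{\frac{(1-\pi A/e)^2}{1-\pi}(1+Cn^{2\epsilon}h^4)+4pA^2\Big\}\,\mathbb E\|\partial_k\vartheta\|^2.$$
By (4.5), $\pi A/e\ge ps^2/272$, whereas $4pA^2=ps^2/625$ and $\pi=o(ps^2)$. Thus
$$\mathbb EI_k\le J\,\mathbb E\|\partial_k\vartheta\|^2,\qquad J=1-ch^\gamma+Cn^{2\epsilon}h^4. \tag{4.9}$$

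*Step 3: the risk.* Let $f_k=n^{-1/2}\vartheta_k(z)$ and $\hat f_k=\langle\hat f,e_k\rangle$, and let $\ell$ be the log-likelihood of the revealed data. We may assume that $\hat f_k$ is bounded. Integration by parts in $z_k$ gives
$$\mathbb E[(\hat f_k-f_k)(\partial_k\ell-z_k)]=\mathbb E\,\partial_kf_k.$$
Since $\mathbb E(\partial_k\ell-z_k)^2=1+\mathbb EI_k$, the Cauchy–Schwarz inequality, (4.8) and (4.9) yield
$$R_n\ge\frac1n\sum_{k=1}^D\frac{(\mathbb E\,\partial_k\vartheta_k)^2}{1+\mathbb EI_k}\ge\frac{1-C\delta}n\sum_{k=1}^D\frac{\tau_k^2}{1+J\tau_k^2}-O(n^{-3}).$$
Moreover
$$\frac{\tau_k^2}{1+J\tau_k^2}=\frac{w_k}{1-(1-J)w_k}\ge w_k+(1-J)w_k^2.$$
We have $\sum w_k^2\asymp\sum w_k=n\Pi_n$, so taking $\epsilon$ small proves the bound on $R_n$. With $p=0$ the field is i.i.d. and the term $ch^\gamma$ disappears. This proves the bound on $R_n^0$. ∎

**Proof of Theorem 3.2:** Since $a>d/2$, we may take $\kappa=d/a$ in Theorem 3.1. Then $\gamma=d-d/a<\min(d,4)$. For $\varepsilon$ small, all remainders in Theorem 3.1 and Proposition 3.2 are $o(h^\gamma)$. Hence $R_n-R_n^0\asymp h^\gamma\Pi_n\asymp h^{-d/a}/n$. ∎

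**Proof of Theorem 3.3:** The lower bound follows from Theorem 3.1 with $\kappa$ close to 2, for which $\gamma<4$, and from the bound on $R_n^0$ in Proposition 3.2. For the upper bound we give less weight to points in crowded cells.

*The estimator.* Put $v=h^d$. Partition $\mathcal M$ into the Voronoi cells $\Gamma$ of a maximal $h$-separated set, and let $[x]$ be the cell of $x$. Each cell has volume at most $Cv$. In this proof, set
$$T=\lceil h^{-2}\rceil,\qquad r=\lceil h^{-(2+2\beta)/N}\rceil,\qquad m=r^N,\qquad b=\sqrt{m/T}\asymp h^{-\beta}.$$
Then $mv\le1$. Cut $\mathcal I$ into blocks $Q$ along a grid of side $r$.

Let $U_{\mathbf i}$ be the number of other sites in the block of $\mathbf i$ whose value lies in $[X_{\mathbf i}]$. Put $c_{\mathbf i}=(1-1/T)^{U_{\mathbf i}}$. In the estimator of Proposition 3.2, replace $\Phi(X_{\mathbf i})$ by $c_{\mathbf i}\Phi(X_{\mathbf i})$. Write
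$$S_Q=\sum_{\mathbf i\in Q}c_{\mathbf i}\Phi(X_{\mathbf i}),\qquad G_Q=\sum_{\mathbf i\in Q}\Phi(X_{\mathbf i}).$$

*Bias and individual covariances.* We have $1-c_{\mathbf i}\le U_{\mathbf i}/T$, and the pair densities are bounded. So the measure $\mathbb E[(1-c_{\mathbf i})\delta_{X_{\mathbf i}}]$ has density at most $Cmv/T$. The squared bias therefore grows by at most $Ch^2mv/T\le Cm/n$. As $c_{\mathbf i}\le1$, the bound (4.7) holds for the new estimator with this addition.

For $d\le5$, (4.2) and Parseval's identity for the multiplier $\tilde w_k^2-w_k^2$ give $\iint|\langle\Phi(x),\Phi(y)\rangle|\le C\log n$. Hence
$$|\operatorname{Cov}(c_{\mathbf i}\Phi(X_{\mathbf i}),c_{\mathbf j}\Phi(X_{\mathbf j}))|\le C\log n\qquad(\mathbf i\ne\mathbf j). \tag{4.10}$$

*Norm of a block.* For $\psi$ in the span of $e_1,\dots,e_D$, elliptic regularity gives $\|\nabla^j\psi\|_2\le C_jh^{-j}\|\psi\|_2$. The Sobolev inequality on balls of radius $2h$ then gives $\sum_\Gamma\sup_\Gamma\psi^2\le C\|\psi\|_2^2/v$. Let $n_\Gamma$ be the total weight that block $Q$ puts in $\Gamma$. The last inequality and its dual read
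$$\sum_\Gamma\sup_{x\in\Gamma}\langle\Phi(x),y\rangle^2\le\frac Cv\|y\|^2,\qquad \|S_Q\|^2\le\frac Cv\sum_\Gamma n_\Gamma^2. \tag{4.11}$$
Since $(U+1)(1-1/T)^U\le T$, we always have $\sum n_\Gamma^2\le mT=m^2/b^2$. Also $\mathbb E\sum n_\Gamma^2\le m+Cm^2v\le Cm$.

*Distant blocks.* Let $Q,Q'$ be at distance $t\ge r$. Applying (4.4) site by site gives
$$|\operatorname{Cov}(G_Q,S_{Q'})|\le Cm^2t^{-\theta}/(bv). \tag{4.12}$$

Next, select each site of $Q\setminus\{\mathbf i\}$ independently with probability $1/T$. Given the data, $c_{\mathbf i}$ is the probability that no selected value lies in $[X_{\mathbf i}]$. For a fixed selection, this event involves only $\mathbf i$ and the selected sites, whose total number has mean at most $1+b^2$. So A2 and (4.4) give
$$|\operatorname{Cov}(S_Q,S_{Q'})|\le Cm^2\,b\,t^{-\theta}/v. \tag{4.13}$$

Finally, put $F_\Gamma=\sup_{x\in\Gamma}|\langle\Phi(x),S_{Q'}\rangle|$ and $\lambda=\sqrt T/v$. By (4.11), $\sum F_\Gamma^2\le Cm^2/(bv)^2$ always, and $\mathbb E\sum F_\Gamma^2\le Cm/v^2$. For $\mathbf i\in Q$,
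$$\mathbb E[(1-c_{\mathbf i})F_{[X_{\mathbf i}]}]\le\lambda\,\mathbb E(1-c_{\mathbf i})+\mathbb E\big[F_{[X_{\mathbf i}]}\mathbf 1\{F_{[X_{\mathbf i}]}>\lambda\}\big].$$
The first term is at most $Cm/\sqrt T$. For the second, apply (4.4) to the indicator vector of $[X_{\mathbf i}]$ and the vector $(F_\Gamma\mathbf 1\{F_\Gamma>\lambda\})_\Gamma$. This bounds it by
$$\frac{Cv}\lambda\,\mathbb E\sum_\Gamma F_\Gamma^2+\frac{Cmt^{-\theta}}{bv}\le\frac{Cm}{\sqrt T}+\frac{Cmt^{-\theta}}{bv}.$$
In addition, $\|\mathbb E(G_Q-S_Q)\|\,\|\mathbb ES_{Q'}\|\le Cm^3v/T\le Cm^2/\sqrt T$. Therefore
$$|\operatorname{Cov}(G_Q-S_Q,S_{Q'})|\le Cm^2\big(T^{-1/2}+t^{-\theta}/(bv)\big). \tag{4.14}$$

*Summation.* Combining (4.10) with (4.12)–(4.14) gives
$$\frac{|\operatorname{Cov}(S_Q,S_{Q'})|}{m^2}\le C\min\Big(\log n,\ \frac{t^{-\theta}}{bv}\Big)+C\min\Big(T^{-1/2},\ \frac{bt^{-\theta}}v\Big).$$
Sum this over the grid as in Lemma 4.2, and use (4.10) for sites in equal or adjacent blocks. The covariances and the extra bias together contribute at most
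$$\frac{C\log n}n\Big(m+(bv)^{-1/a}+h^{1-1/a}(b/v)^{1/a}\Big)\le\frac{C\log n}n\,h^{-d/a+\beta/a},$$
by the choice of $\beta$. Since $d-d/a+\beta/a<d-2<\min(d,4)$, the remainders in (4.7) and in the lower bound on $R_n^0$ are of smaller order. ∎

**Proof of Corollary 3.1:** Integrating (4.1) gives
$$\sum_{k\ge1}w_k^2=\alpha_0h^{-d}\Big(1+\frac{d+4}{12}Sh^2+o(h^2)\Big)-1.$$
The function $\alpha_0h^{-d}/n+L^2h^4$ has its unique minimum $P_n=(1+d/4)\alpha_0h_0^{-d}/n$ at $h_0$. Hence $h/h_0\to1$, and evaluating the definition of $\Pi_n$ at $h$ and at $h_0$ yields
$$\Pi_n=P_n\big(1+Sh_0^2/3+o(h_0^2)\big)-1/n.$$

In case 1 we have $d\ge3$ and $d-d/a>2$. Proposition 3.2, Theorem 3.1 and $R_n\ge R_n^0$ give $R_n=\Pi_n(1+o(h^2))$, while $1/n=o(h^2P_n)$.

In case 2, Theorem 3.1 applies with some $\gamma<2$. Indeed, take $\kappa=d/a$ if $a>d/2$. Otherwise take $\kappa$ close to 2, noting that $(ad-2)/(a+1)<2$ for $d=3$, $a\le3/2$ and for $d=4$, $a<2$.

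Case 3 is contained in Theorem 3.2. ∎

## References

- Allard, T. (2025), 'Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem', arXiv:2510.22441.
- Belitser, E. and Levit, B. (1995), 'On minimax filtering over ellipsoids', *Mathematical Methods of Statistics* **4**, 259–273.
- Castellana, J. V. and Leadbetter, M. R. (1986), 'On smoothed probability density estimation for stationary processes', *Stochastic Processes and their Applications* **21**, 179–193.
- Chavel, I. (1984), *Eigenvalues in Riemannian Geometry*, Academic Press.
- Dehling, H. and Philipp, W. (1982), 'Almost sure invariance principles for weakly dependent vector-valued random variables', *Annals of Probability* **10**, 689–701.
- Duistermaat, J. J. and Guillemin, V. W. (1975), 'The spectrum of positive elliptic operators and periodic bicharacteristics', *Inventiones Mathematicae* **29**, 39–79.
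- Efromovich, S. and Pinsker, M. S. (1982), 'Estimation of square-integrable probability density of a random variable', *Problems of Information Transmission* **18**, 175–189.
- Gill, R. D. and Levit, B. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.
- Hall, P. and Hart, J. D. (1990), 'Convergence rates in density estimation for data from infinite-order moving average processes', *Probability Theory and Related Fields* **87**, 253–274.
- Hendriks, H. (1990), 'Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions', *Annals of Statistics* **18**, 832–849.
- Hörmander, L. (1968), 'The spectral function of an elliptic operator', *Acta Mathematica* **121**, 193–218.
- Kim, P. T. and Koo, J.-Y. (2005), 'Statistical inverse problems on manifolds', *Journal of Fourier Analysis and Applications* **11**, 639–653.
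- Nefzi, W., Khardani, S. and Yao, A.-F. (2025), 'Kernel density estimation for stationary random fields with values in a finite-dimensional Riemannian manifold', hal-04896382.
- Pelletier, B. (2005), 'Kernel density estimation on Riemannian manifolds', *Statistics & Probability Letters* **73**, 297–304.
- Pinsker, M. S. (1980), 'Optimal filtering of square-integrable signals in Gaussian noise', *Problems of Information Transmission* **16**, 120–133.
- Rio, E. (2017), *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.
- Sogge, C. D. (1987), 'On the convergence of Riesz means on compact manifolds', *Annals of Mathematics* **126**, 439–447.
- Tran, L. T. (1990), 'Kernel density estimation on random fields', *Journal of Multivariate Analysis* **34**, 37–53.
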